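# Multilevel Sampling for Online Sparse Covariance Estimation in Spectral Norm with Nearly Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketches for very large sparse covariance matrices are designed to locate the large entries. Applications such as principal component analysis need something different: accuracy in spectral norm. We determine, up to factors polylogarithmic in $dT$, the best spectral error of a one-pass algorithm with $s$ bits of memory and $T$ i.i.d. Gaussian samples in dimension $d$. We assume a well-conditioned covariance matrix with at most $k\le\sqrt d$ off-diagonal nonzeros per row, and $s\ge Cdk\log^2(dT)$, slightly more than the size of the answer. The minimax squared error is the smaller of $1$ and

$$\frac{k^2}{T}+\min\left\{\frac{kd^2}{sT},\ \ k^2\Big(\frac{d}{sT}\Big)^{1/2}+\Big(\frac{k^5d^2}{s^2T}\Big)^{1/3}\right\}.$$

It is attained by Multilevel Sampling (MLS), a polynomial-time algorithm that deliberately misses most of the small entries. Ignoring logarithms, MLS uses up to $k$ times less memory than any algorithm that locates the entries a thresholding estimator must keep. The lower bound covers all one-pass algorithms, including those that sample actively.

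## 1 Introduction

A covariance matrix is usually computed in order to be used as an operator. Principal component analysis and canonical correlation analysis depend on its eigenvalues and eigenspaces, and the error in these is controlled by the spectral norm.

**Problem Setting:** Dai, Desai, Heckel and Shrivastava [1] study streams with millions of features, where neither the data nor the empirical covariance matrix fits in memory. The true matrix is sparse, so the answer may be far smaller than either. We ask how accurately it can be estimated in one pass, and which algorithm does so best.

**Thresholding methods:** With unlimited memory, one sets the small empirical covariances to zero. With $k$ nonzeros per row this gives spectral error $O(k\sqrt{\log d/T})$ [2], which is minimax optimal under suitable growth conditions [3]. For error $\varepsilon$ the threshold must be of order $\varepsilon/k$, because $k$ discarded entries in each row can add up.

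**Sketching methods:** Count Sketch [4], compressed matrix multiplication [5] and Active Sampling Count Sketch (ASCS) [1] look for the entries above a threshold in small space. Running such a method at threshold $\varepsilon/k$ is the natural route to a spectral guarantee. We show that this route can waste a factor of $k$ in memory, however well the search is done.

**Central idea of Multilevel Sampling (MLS):** Entries near $\varepsilon/k$ are expensive to detect and matter only in aggregate. It is enough to detect a few of them at random and scale them up. MLS writes the thresholded matrix as a telescoping sum over decreasing thresholds and estimates each term on random sets of pairs. With high probability every term vanishes outside the true support, so the running sum stays sparse.

**Our contributions:** For $k\le\sqrt d$ and $s\ge Cdk\log^2(dT)$, we prove two bounds that match up to logarithmic factors.

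- MLS attains the rate in the abstract. Apart from the cap at 1, this needs only centered data with sub-Gaussian coordinates (Theorem 1).
- No one-pass algorithm does better, even for Gaussian data (Theorem 2).

In particular, for $T\ge k^2$, matching the error of an algorithm with unlimited memory takes about $\min\{d^2/k,\ dT\}$ bits.

## 2 Related Work

**Memory lower bounds:** Shamir [6] and Dagan and Shamir [7] study the detection of one correlated pair, and [7] is the closest earlier work. It proves $sT=\tilde\Omega(d^2/\rho^2)$ for Gaussian correlation $\rho$ below roughly $d^{-3}$, with an extension to several passes. It also observes that storing samples beats this bound when $\rho$ is large. Recent work gives tradeoffs for sparse PCA and other planted structures [8], and for non-Gaussian component analysis [9].

These results do not give the spectral rate. We must add up $k$ single-entry changes in each row, so we need bounds on distinguishing advantages as small as $1/k$. Our capped likelihood ratio is related to the truncation arguments of Raz [10], Garg, Raz and Tal [11], and [9]. We control the capped mass by a comparison over dyadic time intervals. Our hard instances are a version of the construction of Cai and Zhou [3].

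**Sampling estimators:** MLS combines two known ideas. Sampling and rescaling entries preserves a matrix in spectral norm, as shown by Achlioptas and McSherry [12]. Estimating a telescoping sum with fewer repetitions at the expensive levels is multilevel Monte Carlo [13]. The second idea lets us apply the first without knowing the entries or their locations.

## 3 Problem statement

Samples $Y^{(1)},\dots,Y^{(T)}\in\mathbb R^d$ are i.i.d. with mean zero and covariance $\Sigma$. We call $\Sigma$ *$k$-sparse* if each row has at most $k$ nonzero off-diagonal entries.

An *$s$-bit algorithm* has states $M_t\in\{0,1\}^s$. The state $M_t$ is an arbitrary function of $t$, $M_{t-1}$, $Y^{(t)}$, fresh coins and a free read-only random seed. The output $\hat\Sigma$ is a function of $M_T$ and the seed.

**Notation:** The spectral norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. We write $\ell=\log(dT)$. The letters $c,C$ denote positive absolute constants, and $d$ is larger than an absolute constant. Put

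$$R_1=\frac{kd^2}{sT},\qquad R_2=k^2\Big(\frac d{sT}\Big)^{1/2},\qquad R_3=\Big(\frac{k^5d^2}{s^2T}\Big)^{1/3},$$

$$R=\frac{k^2}T+\min\{R_1,\ R_2+R_3\}.$$

**Performance metric:** Let $\mathcal C$ be the set of $k$-sparse covariance matrices with unit diagonal and $\|\Sigma-I\|\le1/2$. An algorithm *has error $\varepsilon$* if $\Pr(\|\hat\Sigma-\Sigma\|\le\varepsilon)\ge0.9$ for Gaussian data with every $\Sigma\in\mathcal C$.

## 4 Naïve Proposal: Locate the Large Entries

We ignore logarithms in this section. Detecting an entry of size $\varepsilon/k$ takes $n_*=k^2/\varepsilon^2$ samples, so the stream allows $\tau=T/n_*$ rounds. All pairs can be covered in two ways (compare [7]).

- *Counting:* keep counters for $d^2/\tau$ pairs in each round.
- *Caching:* store $d/\sqrt\tau$ coordinates of every sample in the round, then examine all pairs among them.

The memory is

$$\min\{d^2/\tau,\ dn_*/\sqrt\tau\}.\tag{1}$$

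### 4.1 Shortcomings of locating entries

A better search cannot improve on (1). When $\varepsilon\le\ell^{-3}$ and $\tau\le cd$, Lemma 3 below shows that (1) is needed just to notice one entry of size $\varepsilon/k$. To use less memory, an estimator must be accurate while missing most such entries.

## 5 Our Proposal: Multilevel Sampling (MLS)

Level $j$ has block length $n_j$, threshold $\theta_j$ and $N_j$ rounds, where

$$n_j=2^j\lceil\ell\rceil,\qquad \theta_j=C_0\sqrt{\ell/n_j},\qquad N_j=\lfloor T/(2\ell n_j)\rfloor$$

and $C_0$ is a large constant. Given a block of $n_j$ samples, take its empirical second-moment matrix, set the entries of magnitude at most $\theta_j$ to zero, and clip the others to $[-3,3]$. Call the result $t_j$. With $t_{-1}=0$, define

$$\Delta_j=t_j(\text{block})-t_{j-1}(\text{first half of the block}).$$

**Algorithm 1: Multilevel Sampling**

1. **Input:** probabilities $\alpha,\beta$ and a last level $J$. Put $q=\alpha^2\beta$ and $H=0$.
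2. For $j=0,\dots,J$, repeat $N_j$ times:
   - Select each row and each column independently with probability $\alpha$.
   - Keep each pair in the selected rectangle independently with probability $\beta$.
   - Read $n_j$ new samples and compute $\Delta_j$ on the kept pairs.
   - Add these values, divided by $qN_j$, to $H$.
3. **Output:** $\hat\Sigma=(H+H^\top)/2$.

The matrix $H$ is stored as a list of nonzero entries. Inputs are clipped to $[-dT,dT]$, and inputs and updates are rounded to multiples of $(dT)^{-10}$. The algorithm gives up if it would exceed $s$ bits.

## 6 Choice of hyperparameters

Let $J$ be the largest index with $n_J\le k^2/(2\ell R)$. If there is none, output $0$. Otherwise use one of two modes.

- **Counting,** if $R_1\le R_2+R_3$. Set $\alpha=1$ and $\beta=\min\{1,cs/(\ell d^2)\}$, and maintain counters for the kept pairs.
- **Caching,** otherwise. Set $\beta=1$ and $\alpha=\min\{1,cs/(\ell dn_J)\}$, and store the selected coordinates of the current block.

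**Theorem 1.** *Suppose the data are centered, $\mathbb E\exp(Y_a^2/4)\le2$ for every coordinate $a$, and $\Sigma$ is $k$-sparse with $k\ge1$. If $s\ge Cdk\ell^2$, then MLS runs in polynomial time with $s$ bits, and with probability at least $0.9$,*

$$\|\hat\Sigma-\Sigma\|\le C\ell^5\sqrt R.$$

**Interpretation:** The squared entries of $\Delta_j$ are of order $1/n_j$, and level $j$ is repeated about $T/n_j$ times. All levels therefore obey the same variance bound. On $\mathcal C$ we may also output $I$, so there $R$ can be replaced by $\min\{1,R\}$.

## 7 Analysis of MLS

### 7.1 MLS is nearly optimal

**Theorem 2.** *Let $1\le k\le\sqrt d$ and $s\ge dk$. Every one-pass $s$-bit algorithm with error $\varepsilon$ satisfies*

$$\varepsilon^2\ge c\,\ell^{-17}\min\{1,R\}.$$

**Interpretation:** For small $\varepsilon$ and $\tau\ge1$, the least budget $s\ge dk$ that gives error $\varepsilon$ is, up to logarithms,

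$$dk+\min\left\{\frac{d^2}{k\tau},\ \ \frac{dn_*}{\tau}+\frac{dn_*}{\sqrt{k\tau}}\right\}.\tag{2}$$

The term $d^2/(k\tau)$ is the cost of covering a $1/k$ fraction of the pairs by counting, and $dn_*/\sqrt{k\tau}$ is the cost of doing so by caching. The term $dn_*/\tau$ is the cost of caching every feature once.

When $n_*\ge d$ and $\tau\le d/k^2$, expression (2) is $k$ times smaller than (1). Moreover, MLS selects its pairs without looking at the data. In this model, active sampling can thus improve the worst-case spectral error by at most logarithmic factors.

### 7.2 Relaxation of Problem Statement

An unknown mean can be removed by replacing consecutive samples $Y,Y'$ with $(Y-Y')/\sqrt2$. This changes only constants. Theorem 1 needs no bound on $\|\Sigma\|$ and no independence between empirical covariances.

## 8 Conclusion

For $k\le\sqrt d$ and memory slightly above the size of the answer, we have determined the one-pass minimax spectral error up to logarithmic factors. Thresholding is optimal with unlimited memory, but under a memory budget it can be much cheaper to sample the small entries than to find them. We have not optimized the logarithms and make no empirical claims. Our lower bound does not cover several passes or distributions whose individual samples are sparse.

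## 9 Proofs of theorems

We use two published results.

**Fact A** (Tropp [14]). For independent centered $d\times d$ random matrices $A_r$,

$$\Big(\mathbb E\Big\|\sum_r A_r\Big\|^2\Big)^{1/2}\le C\sqrt{\nu\log d}+C\log d\,\big(\mathbb E\max_r\|A_r\|^2\big)^{1/2},$$

where $\nu=\max\{\|\sum_r\mathbb EA_rA_r^\top\|,\ \|\sum_r\mathbb EA_r^\top A_r\|\}$.

**Fact B** (Harsha, Jain, McAllester and Radhakrishnan [15]). Let $P\ll Q$ be distributions on a finite set. From an i.i.d. sequence with law $Q$, one can select a term with law exactly $P$ whose index has expected length $O(\mathrm{KL}(P\|Q)+1)$ in a fixed prefix-free code.

### 9.1 Proof of Theorem 1

If $J$ does not exist, then $k\le C\ell\sqrt R$. The output $0$ then suffices, because $\|\Sigma\|\le3(k+1)$. Otherwise $J+1\le2\ell$, and $R\ge k^2/T$ gives $N_j\ge1$. At most $T$ samples are read, and

$$\theta_j^2/N_j\le C\ell^2/T,\qquad c\ell\sqrt R\le k\theta_J\le C\ell\sqrt R.\tag{3}$$

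**Bias.** Call a level-$j$ block *good* if all its empirical second moments are within $\theta_j/2$ of $\Sigma$ and, for $j\ge1$, those of its first half are within $\theta_{j-1}/2$. Since $n_j\ge\ell$, Bernstein's inequality shows that a block is good with probability at least $1-(dT)^{-10}$, with rounding included.

On a good block, $t_j$ and $\Delta_j$ vanish outside the support of $\Sigma$. Entrywise, $|t_j-\Sigma|\le3\theta_j/2$ and $|\Delta_j|\le4\theta_j$. For the analysis, replace $\Delta_j$ by zero on bad blocks. With probability $1-o(1)$ this changes nothing. Telescoping gives

$$\Big\|\sum_j\mathbb E\Delta_j-\Sigma\Big\|\le Ck\theta_J+C\ell d(dT)^{-10}\le C\ell\sqrt R.$$

**Variance.** Put $v=k^2/\alpha+k/q$. In counting mode, $v/T\le2k^2/T+C\ell R_1$. In caching mode, $1/\alpha\le1+Cdk^2/(sR)$, so

$$v/T\le C\big(k^2/T+R_2^2/R+R_3^3/R^2\big).$$

In both modes $v/T\le C\ell R$.

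Let $A$ be $\Delta_j/q$ restricted to the kept pairs of one round. Two distinct pairs in the same column are both kept with probability $\alpha^3\beta^2=q^2/\alpha$. Hence

$$\mathbb E[AA^\top\mid\Delta_j]\preceq\alpha^{-1}\Delta_j^2+q^{-1}\operatorname{diag}(\Delta_j^2)\preceq C\theta_j^2v\,I.$$

The same holds for $A^\top A$.

The number of kept nonzeros in a row or column is dominated by a $\mathrm{Binomial}(k+1,\alpha\beta)$ variable. Its maximum over all rows, columns and rounds has $L^2$ norm at most $C(k\alpha\beta+\ell)$. Bounding the spectral norm by row and column sums gives

$$\big(\mathbb E\max\|A\|^2\big)^{1/2}\le C\theta_j(k/\alpha+\ell/q)\le C\ell\theta_jv/k.$$

By Fact A and (3), the root mean square deviation of level $j$ from its mean is at most

$$C\sqrt{\ell\theta_j^2v/N_j}+C\ell^2\theta_jv/(kN_j)\le C\ell^4\sqrt R.$$

Summing over levels and applying Markov's inequality proves the error bound with probability $0.95$. Rounding the updates adds at most $(dT)^{-9}$.

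**Memory.** Each stored number takes $O(\ell)$ bits, and $H$ has at most $d(k+1)$ nonzeros when all blocks are good.

If $\beta<1$, the expected number of counters is $cs/\ell\ge C\ell$. In caching mode, $R_3^3=R_1k^4/s\ge R_3k^4/s$, so $R\ge k^2/\sqrt s$. If $\alpha<1$, it follows that $\alpha d\ge csR/k^2\ge c\sqrt s\ge C\ell$.

By Chernoff's bound, with probability $1-o(1)$ no round selects more than twice the expected number of counters or coordinates. For small $c$, the total is at most $s$ bits. ∎

### 9.2 Lemmas on a single entry

Let $m=\lfloor d/2\rfloor$ and write a sample as $X=(y,z)\in\mathbb R^m\times\mathbb R^m$. If $d$ is odd, the last coordinate is independent noise. We call the indices of $y$ *rows* and those of $z$ *columns*.

Let $P_0$ be the standard Gaussian law. Let $P_{ij}$ differ from it only in that $y_i$ and $z_j$ have correlation $\rho$. In this subsection $0<\rho\le100\ell^{-3}$, the seed is fixed, and expectations are under $P_0$. *Negligible* means $O((dT)^{-10})$.

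By Mehler's formula, $dP_{ij}/dP_0=1+\sum_{r\ge1}\rho^rh_r(y_i)h_r(z_j)$, where the normalized Hermite polynomials satisfy $|h_r(x)|\le(\sqrt e(1+|x|))^r$. Let $\phi_r$ be $h_r\mathbf 1_{[-C\sqrt\ell,\,C\sqrt\ell]}$ minus its mean, and put

$$g(y,z)=\sum_{r\ge1}\rho^r\phi_r(y)\phi_r(z).$$

Then $\|\phi_r\|_2\le1$ and $|\phi_r|\le K^r$, with $K=O(\sqrt\ell)$ and $\rho K^2\le1/2$. Consequently

$$|g|\le2\rho K^2\le1,\qquad\|g\|_2\le2\rho,\qquad\mathbb E[g\mid y]=\mathbb E[g\mid z]=0.$$

In particular, the variables $g(y_i,z_j)$ for distinct $j$ are orthogonal.

By Cauchy–Schwarz, $\|h_r-\phi_r\|_1\le(dT)^{-20}$. Replacing $P_{ij}$ by $(1+g(y_i,z_j))P_0$ therefore changes the law of up to $2T$ samples negligibly. We make this replacement when proving Lemmas 3 and 4.

The first lemma compares the likelihood ratio of the final state with a linear statistic. A *dyadic interval* is a set $\{a2^b+1,\dots,(a+1)2^b\}\subseteq[T]$. Put $\eta=1/(1+\log_2T)$.

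**Lemma 1.** *Fix $(i,j)$ and write $g_t=g(y_{ti},z_{tj})$. Let $L_t$ be the likelihood ratio of $M_t$ under $(1+g)P_0$ against $P_0$. There are weights $w_t=w_t(M_{t-1})\in[0,2]$ such that, with $S(I)=\sum_{t\in I}w_tg_t$,*

$$\mathbb E\big|L_T-1-\mathbb E[S([T])\mid M_T]\big|\le2\sum_{I\text{ dyadic}}\mathbb E\,Q_I,$$

*where $Q_I=\big(\mathbb E[S(I)\mid M_{\max I}]-\eta\big)_+$.*

*Proof.* If $F$ is determined by the first $u\le t$ steps, the Markov property gives

$$\mathbb E[F\mid M_t]=\mathbb E\big[\mathbb E[F\mid M_u]\mid M_t\big].\tag{4}$$

Define $U_0=1$, $w_t=U_{t-1}$ and

$$U_t=\min\{2,\ \mathbb E[U_{t-1}(1+g_t)\mid M_t]\}.$$

Let $A_t=1+\mathbb E[S([t])\mid M_t]$. We have

$$L_t=\mathbb E[L_{t-1}(1+g_t)\mid M_t],\qquad A_t=\mathbb E[A_{t-1}+U_{t-1}g_t\mid M_t].$$

Induction gives $0\le U_t\le\min\{L_t,A_t\}$. Since $L_T$ and $A_T$ have mean one, $\mathbb E|L_T-A_T|\le2(1-\mathbb EU_T)$.

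To bound $U_T$ from below, put

$$W_t=A_t-\sum_{\text{dyadic }I\subseteq[t]}\mathbb E[Q_I\mid M_t].$$

The set $[t]$ is a disjoint union of at most $1/\eta$ dyadic intervals. For each of them, (4) gives $\mathbb E[S(I)-Q_I\mid M_t]\le\eta$. The other $Q_I$ are nonnegative, so $W_t\le2$.

Also by (4), $W_t\le\mathbb E[W_{t-1}+U_{t-1}g_t\mid M_t]$. These two inequalities give $W_t\le U_t$ by induction. Hence $1-\mathbb EU_T\le\sum_I\mathbb EQ_I$. ∎

The next lemma bounds what a state can remember about such statistics. Write $|x|_{(n)}$ for the Euclidean norm of the $n$ largest entries of $x$ in magnitude, or of all entries if there are fewer.

**Lemma 2.** *Let $I$ be an interval of $n\le2T$ steps, and let $w_{ijt}\in[0,2]$ be determined before step $t$. Put*

$$S_{ij}=\sum_{t\in I}w_{ijt}\,g(y_{ti},z_{tj}),\qquad\sigma=C_1\rho\ell^{3/2}\sqrt n.$$

*There is an event $\mathcal G$, determined by the samples and weights, with $P_0(\mathcal G^c)\le(dT)^{-40}$ and the following properties.*

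1. *On $\mathcal G$, all partial sums of all $S_{ij}$ have magnitude at most $\sigma$.*
2. *For every event $\mathcal M$ of positive probability, $V=\mathbb E[S\mathbf 1_{\mathcal G}\mid\mathcal M]$ satisfies*

$$\sum_i|V_{i\cdot}|_{(n)}^2\le2\sigma^2\log\frac2{P_0(\mathcal M)}.\tag{5}$$

*The same bound holds for columns. The bound for rows also holds conditionally on all $z$-coordinates.*

*Proof.* Property 1 follows from the maximal Azuma inequality.

Fix $i$, $r$ and a unit vector $x$. Given the past, $\xi_t=\sum_jx_jw_{ijt}\phi_r(z_{tj})$ is sub-Gaussian with variance proxy $4K^{2r}$. So the conditional mean of $\exp(\xi_t^2/(16K^{2r}))$ is at most $\sqrt2$, and

$$P_0\Big(\sum_t\xi_t^2>16K^{2r}(n+u)\Big)\le e^{-u}.$$

Take $u=Crn\ell$. Apply a union bound over $i$, $r$ and $1/2$-nets of the unit spheres on all supports of size $\min\{n,m\}$. These nets have at most $(5m)^n$ points in total. Outside the permitted failure probability,

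$$\sum_t\Big(\sum_jx_jw_{ijt}\phi_r(z_{tj})\Big)^2\le CK^{2r}rn\ell\,|x|^2$$

for all $i$, all $r$ and all $x$ with at most $n$ nonzeros. Let $\mathcal G$ require this, its analogue for columns, and property 1.

Now fix a matrix $x$ of Frobenius norm one with at most $n$ nonzeros per row. Let $F=\sum_{ij}x_{ij}S_{ij}$, and condition on all $z$-coordinates. Given the past, the contributions of different rows at step $t$ are independent and centered. The contribution of row $i$ is bounded by the predictable quantity

$$a_{ti}=\sum_r\rho^rK^r\Big|\sum_jx_{ij}w_{ijt}\phi_r(z_{tj})\Big|.$$

By Hoeffding's lemma, $\exp(\lambda F-\frac{\lambda^2}2\sum_{t,i}a_{ti}^2)$ has conditional mean at most one. On $\mathcal G$, Minkowski's inequality gives $\sum_{t,i}a_{ti}^2\le\sigma^2$. Therefore

$$\mathbb E[\exp(\lambda F\mathbf 1_{\mathcal G})\mid z]\le2e^{\lambda^2\sigma^2/2}.$$

Jensen's inequality and optimization over $\lambda$ give

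$$\mathbb E[F\mathbf 1_{\mathcal G}\mid\mathcal M]\le\sigma\sqrt{2\log(2/P_0(\mathcal M))},$$

with or without conditioning on $z$. The supremum over $x$ is (5). Columns are symmetric. ∎

**Lemma 3.** *Fix an $s$-bit algorithm and sets $\mathcal J_i$ of at least $m/2$ columns. Let $\delta_i$ be the total variation distance between the laws of $M_T$ under $P_0$ and under $P_{ij}$, where $j$ is drawn once, uniformly from $\mathcal J_i$. Then*

$$\frac1m\sum_i\delta_i\le C\rho\sqrt{T/d}+C\ell^{15}\,\frac{\rho^2T(s+\rho^4s^2)}{d^2}+d^{-2}.$$

*Proof.* Apply Lemma 1 to every pair. For fixed $i$, the sums $S_{ij}([T])$ are orthogonal and have second moments at most $16\rho^2T$. Their average over $\mathcal J_i$ thus has $L^1$ norm at most $C\rho\sqrt{T/d}$. It remains to bound $\sum_I\sum_{ij}\mathbb EQ_{I,ij}$.

Fix $I$ of length $n$. Apply Lemma 2 to the events specifying the state at the end of $I$, and put $b=\log(2/P_0(\text{state}))$. There are at most $2^s$ states, so $\mathbb Eb^2\le Cs^2$. Replacing $Q_{I,ij}$ by $(V_{ij}-\eta)_+$ changes its mean negligibly. Since $|V_{ij}|\le\sigma$, we may assume $\sigma>\eta$.

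Call a row or column of $V$ *heavy* if its squared $(n)$-norm is at least $n\eta^2$. By (5), there are at most $2\sigma^2b/(n\eta^2)$ heavy rows, and at most that many heavy columns.

In any other row or column, every entry above $\eta$ is among the $n$ largest. Such rows and columns therefore contribute at most $4\sigma^2b/\eta$ in total. The remaining entries lie in both a heavy row and a heavy column, so

$$\sum_{ij}(V_{ij}-\eta)_+\le\frac{4\sigma^2b}\eta+\sigma\Big(\frac{2\sigma^2b}{n\eta^2}\Big)^2.$$

Using $\sigma\le\sigma^2/\eta$, the mean is at most $C\ell^{14}\rho^2n(s+\rho^4s^2)$. The dyadic intervals have total length at most $2\ell T$. Sum over them and divide by $m^2/2$. ∎

Lemma 3 counts pairs. To obtain $R_2$ we also need to show that each row must receive enough memory of its own. For this we keep a single row, give away the column data, and write $P_j$ for $P_{1j}$.

**Lemma 4.** *Let $N$ players each hold $n=\lfloor c_1/(\rho^2\ell^5)\rfloor$ samples $(y,z)\in\mathbb R\times\mathbb R^m$, with $Nn\le2T$. They speak once each, in order. A message may depend on the player's samples, private coins, earlier messages and earlier $z$-coordinates. Suppose that for each value of the $z$-coordinates there are at most $2^B$ transcripts, where*

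$$B\ge N+\ell,\qquad\rho^2\ell^4B\le c_2.$$

*Let $j$ be uniform in a set of at least $m/2$ columns. Then the joint laws of the transcript and the $z$-coordinates under $P_0$ and under $P_j$ are within total variation distance $C\rho\sqrt{T/d}+CB/d$.*

*Proof.* Put $\lambda=100\ell$, and choose $c_1$ so that $\lambda\sigma\le1/2$. Let $\mathcal F_u$ be generated by the messages and $z$-coordinates of the first $u$ players. Let $\Lambda_{ju}=\prod_t(1+g(y_t,z_{tj}))$, with the product over block $u$, and put $D_{ju}=\mathbb E[\Lambda_{ju}-1\mid\mathcal F_u]$. The likelihood ratio on $\mathcal F_u$ is the martingale

$$L_{ju}=\prod_{u'\le u}(1+D_{ju'}).$$

Say that $j$ *escapes* if $L_{ju}>2$ for some $u$. We first show that few columns escape.

Apply Lemma 2 to block $u$, taking as weights the partial products of $\Lambda_{ju}$ capped at 2. On $\mathcal G$ the cap is never reached, so $S_j=\Lambda_{ju}-1$. Thus $D_{ju}=V_{ju}+e_{ju}$, where

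$$|V_{ju}|\le\sigma,\qquad|V_{\cdot u}|_{(n)}^2\le2\sigma^2b_u,\qquad b_u=\log\frac2{P_0(\text{message }u\mid\text{earlier messages},z)}.$$

Since $\mathbb E(\Lambda_{ju}-1)^2\le Cn\rho^2\le1$, Cauchy–Schwarz gives $\mathbb E|e_{ju}|\le(dT)^{-20}$.

Put $\mu_{ju}=\mathbb E[V_{ju}\mid\mathcal F_{u-1}]=-\mathbb E[e_{ju}\mid\mathcal F_{u-1}]$. Except with negligible probability, $\sum_u(|e_{ju}|+|\mu_{ju}|)\le0.1$. The inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$ shows that

$$\exp\sum_{u'\le u}\big(\lambda V_{ju'}-\lambda^2V_{ju'}^2-\lambda\mu_{ju'}\big)$$

is a supermartingale. It stays below $e^{10\ell}$ except with negligible probability. Outside these exceptional events,

$$\max_u\log L_{ju}\le0.2+\lambda\sum_uV_{ju}^2.$$

So escape requires $\sum_uV_{ju}^2>1/(10\lambda)$.

We have $\sum_ub_u=N\log2-\log P_0(\text{transcript}\mid z)$, which is at most $12B$ except with negligible probability. An entry outside the $n$ largest of $V_{\cdot u}$ has square at most $2\sigma^2b_u/n$. For any one column, such entries contribute at most $24\sigma^2B/n$, and this is at most $1/(20\lambda)$ when $c_2$ is small. The other entries contribute at most $24\sigma^2B$ over all columns together. Hence at most $480\lambda\sigma^2B$ columns can meet the requirement for escape, and

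$$\sum_jP_0(j\text{ escapes})\le CB.$$

Let $L_j^*$ be the final value of the martingale stopped at escape. At that moment it is at most $4+2|e_{ju}|$. By optional stopping,

$$\sum_j\mathbb E|L_{jN}-L_j^*|\le2\sum_j\mathbb E[L_j^*;\ j\text{ escapes}]\le CB.$$

Finally, $L_j^*-1=\sum_ua_{ju}D_{ju}$ with $\mathcal F_{u-1}$-measurable $a_{ju}\in[0,2]$. The variables $\Lambda_{ju}-1$ are independent of $\mathcal F_{u-1}$ and orthogonal in $j$. By martingale orthogonality and Jensen's inequality, the average of $L_j^*-1$ over our columns has second moment at most $CNn\rho^2/m$. The last two bounds prove the lemma. ∎

### 9.3 Proof of Theorem 2

We may assume $0<\varepsilon\le\ell^{-3}$. We first record a bound that needs no memory limit. For fixed $i$, the Gaussian likelihood ratios of the whole stream, minus one, are orthogonal in $j$. Their second moment is $(1-\rho^2)^{-T}-1$. Thus

$$\delta_i\le C\rho\sqrt{T/d}\qquad\text{whenever }\rho^2T\le1.\tag{6}$$

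**Small sparsity.** Suppose $k<100\ell$, and set $\rho=3\varepsilon$. The test $\|\hat\Sigma-I\|>\varepsilon$ distinguishes $P_0$ from every $P_{ij}$ with advantage $0.8$. For some seed it does so on average over $(i,j)$.

Then (6) gives $\rho^2T>1$. Put $x=(d^2/(s^2T))^{1/3}$. Lemma 3 and $s\ge d$ give

$$\rho^2\ge c\ell^{-15}\min\{d^2/(sT),\ x\}.$$

Since $R_2=k^2x^{3/4}T^{-1/4}\le k^2(x+1/T)$, we have

$$R\le2k^2\big(1/T+\min\{d^2/(sT),x\}\big)\le C\ell^{17}\varepsilon^2.$$

**The hard instances.** Now suppose $k\ge100\ell$. Put $\kappa=\lfloor k/10\rfloor$ and $\rho=40\varepsilon/\kappa$, so that $\varepsilon$ is of order $k\rho$.

Draw a bipartite graph $G$ on rows and columns, independently for each row $i$. With probability $1/3$ each, its degree $\deg_i$ is $0$, is $\kappa$, or is uniform on $\{0,\dots,\kappa-1\}$. Its neighbors form a uniform set of that size. With $A_G$ the symmetric adjacency matrix, put

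$$\Sigma_G=I+\tfrac\rho2A_G.$$

Call $G$ *valid* if every column has degree below $k$. By Chernoff's bound this fails with probability at most $m2^{-k}\le d^{-10}$, even given any $\deg_i$. If all degrees are at most $k$, then $\Sigma_G\in\mathcal C$ and $I+\rho A_G\succ0$.

Let $\widehat{\deg}_i$ be $2/\rho$ times the $i$th row sum of the $(y,z)$ block of $\hat\Sigma$. When the algorithm succeeds,

$$\sum_i(\widehat{\deg}_i-\deg_i)^2\le(2\varepsilon/\rho)^2m=(\kappa/20)^2m.$$

In that case at most 1% of the rows have degree error $\kappa/2$ or more.

Let $f_i=\mathbf 1\{\widehat{\deg}_i\ge\kappa/2\}$, with $f_i=0$ if some degree exceeds $k$. Let $F_i(h)=\Pr(f_i=1\mid\deg_i=h)$. Degrees $0$ and $\kappa$ each have probability at least $1/3$, so

$$\frac1m\sum_i\big(F_i(\kappa)-F_i(0)\big)\ge1-3(0.11+d^{-10})\ge0.66.\tag{7}$$

Fix a seed for which (7) holds.

For valid $G$, define an $s$-bit algorithm $\mathcal A_G$. On input $X$, it draws a fresh $W\sim N(0,I+\rho A_G)$ and passes $(X+W)/\sqrt2$ to the estimator. Under $P_0$ the estimator sees covariance $\Sigma_G$. Under $P_{ij}$, for a non-edge $ij$, it sees $\Sigma_{G+ij}$.

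**Counting pairs.** Let $\delta_i(G)$ be the distance in Lemma 3 for $\mathcal A_G$, with $\mathcal J_i$ the non-neighbors of $i$. Set it to zero for invalid $G$. Adding a uniform non-neighbor turns a uniform $h$-set into a uniform $(h+1)$-set. Hence

$$F_i(h+1)-F_i(h)\le\mathbb E[\delta_i(G)\mid\deg_i=h]+d^{-10}.$$

Each $h<\kappa$ has probability at least $1/(3\kappa)$. Summing over $h$ and using (7),

$$0.6\le3\kappa\ \mathbb E\,\frac1m\sum_i\delta_i(G).\tag{8}$$

By (6), (8) and $k\le\sqrt d$, we have $\rho^2T\ge c$. Equivalently,

$$\varepsilon^2\ge ck^2/T.\tag{9}$$

By Lemma 3 and (8), at least one of the following holds:

$$k^2\rho^2T\ge cd,\qquad k\rho^2Ts\ge c\ell^{-15}d^2,\qquad k\rho^6Ts^2\ge c\ell^{-15}d^2.$$

Since $s\ge dk$ gives $d/T\ge R_1$, we conclude that

$$\varepsilon^2\ge c\ell^{-15}\min\{R_1,R_3\}.\tag{10}$$

**Counting rows.** Take $n$ from Lemma 4 at correlation $\sqrt2\rho$. Since $\rho^2T\ge c$, we have $n\le T$. Split the stream into $N=\lceil T/n\rceil\le C\ell^5\rho^2T$ blocks, padding the last with ignored samples. Superscript $u$ denotes the data of block $u$, or the state after it.

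For $\mathcal A_G$ under $P_0$, put

$$\mathcal I_{iu}(G)=\mathrm I\big(y_i^u;\,M^u\mid M^{u-1},z^u\big),$$

and set it to zero for invalid $G$. The rows of block $u$ are independent given $(M^{u-1},z^u)$, so $\sum_i\mathcal I_{iu}(G)\le s$. Therefore

$$\frac1m\sum_i\mathbb E\Big[\sum_u\mathcal I_{iu}(G)\ \Big|\ \deg_i=0\Big]\le\frac{3Ns}m.\tag{11}$$

Fix $i$ and a valid $G$ with $\deg_i=0$. We turn $\mathcal A_G$ into a protocol on the data $(y_i,z)$. Let $P$ be the law of $M^u$ given $(M^{u-1},y_i^u,z^u)$ when the other rows are independent standard Gaussians. Let $Q$ be the average of $P$ over a standard Gaussian $y_i^u$. Player $u$ uses Fact B and public coins to communicate a state with law $P$. Later players can decode it, because $Q$ depends only on $(M^{u-1},z^u)$.

Under $P_0$, the expected total length is $O(N+\sum_u\mathcal I_{iu}(G))$. Abort before the length exceeds $B-1$, where

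$$B=\lceil C(Ns/m+\ell)\rceil\le C'\ell^5\rho^2Ts/d.$$

By (11) and Markov's inequality, the probability of aborting under $P_0$ is at most $0.1$ on average over $i$ and over $G$ given $\deg_i=0$.

For a set $a$ of columns, let $P_a$ be the law with

$$y_i=\rho\sum_{j\in a}z_j+\sqrt{1-|a|\rho^2}\;\xi,$$

where $\xi$ is an independent standard Gaussian. Without aborting, the protocol under $P_a$ reproduces the estimator on $G$ with row $i$ joined to $a$.

Consider the event that the protocol aborts or yields $f_i=1$. By (7), its probabilities under $P_0$ and under $P_a$, for a uniform $\kappa$-set $a$, differ by at least $1/2$ on average. Fix $i$, $G$ and public coins for which they differ by at least $1/2$.

We now add the elements of $a$ one at a time. Given a current set $a$, the players can replace an input $y^0$ by

$$y^0/\sqrt2+\rho\sum_{j'\in a}z_{j'}+\sqrt{1/2-|a|\rho^2}\;\xi.$$

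This maps $P_0$ to $P_a$. For $j\notin a$, it maps the law with a single correlation $\sqrt2\rho$ at column $j$ to $P_{a\cup\{j\}}$. Lemma 4 thus bounds each of the $\kappa$ steps, unless its condition $2\rho^2\ell^4B\le c_2$ fails. So either $\rho^2\ell^4B\ge c$, or

$$\tfrac12\le C\kappa\big(\rho\sqrt{T/d}+B/d\big).$$

Substituting the bound on $B$, the first case gives $\varepsilon^2\ge c\ell^{-9/2}R_2$. The second gives $\varepsilon^2\ge c\ell^{-5}R_1$. Hence

$$\varepsilon^2\ge c\ell^{-5}\min\{R_1,R_2\}.\tag{12}$$

Finally, $\min\{R_1,R_2+R_3\}\le\min\{R_1,R_2\}+\min\{R_1,R_3\}$. Adding (9), (10) and (12) proves the theorem. ∎
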